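# Needles Are the Only Obstacle: Logical Dimensionality Characterizes Exploration with Probabilistic World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of probabilistic programs can be explored with polynomially many interactions in every world that calls them as subroutines. The answer is a stochastic version of the *logical dimensionality* that Tang, Key and Ellis introduced for WorldCoder. If this quantity is large, some bandit built from the class already requires brute force. If it is small, every world built from the class can be learned in a number of episodes polynomial in the horizon and the number of bits in a state, even with adversarial start states. The class need not be convex, and no cardinality, covering number or eluder dimension enters the bound.

## 1 Introduction

Imagine playing a game whose rulebook is missing a few pages. Some missing rules are easy to work out by playing. Others are hopeless: if one of a million identical chests holds the prize, and opening one says nothing about the others, you must try them all. Long games seem to offer many more ways to be hard. Outcomes are random, the noise may be too complicated to learn, and you may never see the same position twice. Are these separate obstacles, or does every hard set of rules hide a needle in a haystack?

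WorldCoder [1] suggests a way to make the question precise. Its authors call a dataset mutually independent if, for each data point, some model explains everything except that point. The largest size $K$ of such a dataset is the logical dimensionality of the model class. They propose that reaching a goal should cost a number of actions polynomial in $K$ and the diameter, however many programs the class contains. They leave probabilistic programs and libraries of subroutines as open directions.

Their counting argument makes each counterexample independent of the earlier ones only, so it controls the eluder dimension [5] rather than $K$. The two differ greatly: thresholds on $b$-bit integers have $K=2$ and eluder dimension exponential in $b$. We therefore do not use their bound. We show that the proposal behind it is right, for a different agent and for every class of stochastic models. Table 1 compares the result with existing theories.

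| | Complexity measure | Also required | Converse |
|---|---|---|---|
| KWIK [4] | abstentions on adversarial inputs | nothing | fails for thresholds |
| Eluder bounds [5, 6] | eluder dimension | small covering number | fails for thresholds |
| DEC [7, 8] | decision-estimation coefficient | small estimation complexity | omits the estimation term |
| Chen et al. [9] | DEC and fractional covering number | convex class | polynomial |
| This paper | logical dimensionality | nothing | polynomial, in the worst world built from the class |

*Table 1: General theories of exploration, and what each asks of the model class.*

The paper has three contributions.

1. **A characterization.** For every class of stochastic subroutines, exploration is polynomial in all worlds built from the class if and only if its logical dimensionality is polynomial (Section 2.3).
2. **Consequences that do not mention the dimension.** Beating brute force on bandits of one size gives efficient exploration at every horizon. Subroutines that can be explored separately can be explored together. Resets are unnecessary when the goal is always within polynomially many expected steps.
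3. **Bounds for three concrete classes** (Section 3). One has exponential metric entropy and a convex hull that is exponentially hard to explore.

## 2 Methods

### 2.1 Problem statement and representation of worlds

**Subroutines.** A subroutine is a map $P:X\to\Delta(Y)$ from a finite set of arguments to distributions on a finite set of outputs. A *class* is any nonempty set of subroutines with the same $X$ and $Y$. The agent knows a library of classes $\mathcal F_1,\dots,\mathcal F_L$, but not the true subroutines $P_c\in\mathcal F_c$.

**Scaffolds.** The known part of the world is a *scaffold*. It has finite state and action sets $S,A$, a horizon $H$, and a terminal reward $r:S\to[0,1]$. When the agent takes action $a$ in state $s$, the scaffold

1. selects a subroutine $c=c(s,a)$ and draws an argument $x\sim\kappa(s,a)$;
2. obtains an output $y\sim P_c(x)$;
3. moves to a state $s'\sim\tau(s,a,x,y)$.

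The agent knows $c,\kappa,\tau,r$ and observes $x,y,s'$. We let $b\ge1$ be such that states, actions, arguments and outputs each range over at most $2^b$ values.

An arbitrary class of MDPs is the case $L=1$, $x=(s,a)$, $s'=y$. Goals and accumulated rewards can be stored in the state. A *$k$-armed bandit* is a scaffold with $H=1$, $k$ actions and three states: a fixed start, a win and a loss.

**Objective.** Before each episode, an adversary who knows the true subroutines and the whole history picks the start state. Let $V^*_h(s)$ be the optimal expected terminal reward from state $s$ at step $h$. The regret over $T$ episodes is
$$\mathbb E\sum_{i=1}^T\Big(V_1^*(s_1^i)-r(s^i_{H+1})\Big).$$

### 2.2 Logical dimensionality for probabilistic programs

We change the definition in [1] in two ways. A data point becomes a repeatable experiment, and a model becomes a prior over models. Fix a margin $\gamma\in(0,1]$.

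**Definition 2.1.** An **experiment** $e=(\mu,g)$ is a distribution $\mu$ on $X$ with a score $g:X\times Y\to[-1,1]$. A **trial** of $e$ under $P$ is a pair $(x,y)$ with $x\sim\mu$ and $y\sim P(x)$. Write $P(e)$ for its expected score. The experiment **fails** under $P$ if $P(e)\le0$, and **succeeds** if $P(e)\ge\gamma$.

**Definition 2.2.** Experiments $e_1,\dots,e_k$ are **mutually independent** for $\mathcal F$ at margin $\gamma$ if there are finitely supported priors $\Pi_0,\dots,\Pi_k$ on $\mathcal F$ with two properties.

- (a) Under every model in the support of $\Pi_0$, all the experiments fail. Under every model in the support of $\Pi_i$, $i\ge1$, experiment $e_i$ succeeds and the others fail.
- (b) Fix $i\ge1$. Draw one model from a prior and run $k$ independent trials of each $e_j$, $j\ne i$. The laws of the resulting data under $\Pi_0$ and $\Pi_i$ are within total variation distance $1/4$.

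**Definition 2.3.** The **logical dimensionality** $K_\gamma(\mathcal F)$ is the largest length of such a list, or $0$ if there is none.

Thus $\Pi_i$ explains every experiment except the $i$th. Sublists of an independent list are independent. The definition involves no states, horizon, policies or adaptivity. The model in (b) is drawn once and kept for all trials, so the priors do not amount to taking the convex hull of the class.

### 2.3 Understanding what the dimensionality controls

An independent list is a haystack, so it gives a lower bound.

**Theorem 2.4.** *Suppose $K_\gamma(\mathcal F)\ge k$. There is a $k$-armed bandit over $\mathcal F$ in which, for every $T\le k/4$, every randomized agent has regret at least $\gamma T/4$ under some $P\in\mathcal F$.*

The main result is that nothing else can go wrong.

**Theorem 2.5.** *Fix any library, scaffold and $\varepsilon\in(0,1)$. Put $\gamma=\varepsilon/(18H)$ and $K=\max_cK_\gamma(\mathcal F_c)$. There is a deterministic agent whose regret is at most $\varepsilon T$, for all true subroutines and all adversaries, whenever*
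$$T\ \ge\ \mathrm{poly}(K,L,H,b,1/\varepsilon).$$
*The polynomial is universal: it does not depend on the library or the scaffold.*

**Corollary 2.6.** *For each $d$, let $\mathcal F^{(d)}$ be a class with $X=Y=\{0,1\}^d$. The following are equivalent.*

1. *$K_\gamma(\mathcal F^{(d)})\le\mathrm{poly}(d,1/\gamma)$.*
2. *Every scaffold over every $\mathcal F^{(d)}$ has an agent with worst-case regret at most $\varepsilon T$ for some $1\le T\le\mathrm{poly}(H,b,1/\varepsilon)$.*
3. *For all $d$ and $\gamma$ there is a $k\le\mathrm{poly}(d,1/\gamma)$ such that every $k$-armed bandit over $\mathcal F^{(d)}$ has an agent with worst-case regret below $\gamma T/4$ for some $1\le T\le k/4$.*

**Weak exploration implies strong exploration.** Condition 3 saves only a constant factor over trying every arm, at a single problem size. Condition 2 handles exponentially many states and actions, and doubly exponentially many policies.

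**Libraries compose.** If each class in a library satisfies condition 2 on its own, then each satisfies condition 1. Theorem 2.5 then covers every scaffold that calls all of them, including scaffolds that feed one subroutine's output to another.

**Exploring without resets.** The adversary may start each episode where the previous one ended. This gives a guarantee of the form sought in [1], now for probabilistic programs.

**Corollary 2.7.** *Suppose the agent knows a set of goal states and an integer $D\ge1$ such that, from every state, some policy reaches a goal in at most $D$ expected steps. Let $K=\max_cK_{1/(144D)}(\mathcal F_c)$. Then it can reach a goal in $\mathrm{poly}(K,L,D,b)$ expected actions, with no resets.*

Appendix A proves Theorem 2.4 and the corollaries. Appendix B proves Theorem 2.5.

### 2.4 Overall architecture

The agent cannot aim to estimate the true subroutines, because that can take exponentially many samples. It works with *plans* instead. A plan $w=(\pi_h,V_h)_{h\le H}$ is a deterministic policy together with promised values $V_h:S\to[0,1]$, where $V_{H+1}=r$. When the plan is followed at step $h$ from state $s$, the call $(x,y)$ receives the score
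$$\tfrac12\Big(\mathbb E_{s'\sim\tau(s,\pi_h(s),x,y)}V_{h+1}(s')-V_h(s)\Big)+\gamma. \tag{1}$$
Each step is thus an experiment, which succeeds exactly when its promise is kept in expectation.

The proof has three ingredients.

**Failures generalize.** If there is no long independent list, trials of a few random failing experiments give evidence against other failing experiments that were never run. We compress this evidence into a short *certificate*. It rules out a constant fraction of the failing experiments and no successful one.

**Few plans suffice.** Certificates are short, so backward induction with them produces a set $\mathcal W$ of only $2^{\mathrm{poly}}$ plans. Whatever the truth is, some plan in $\mathcal W$ is nearly optimal and keeps all its promises. This replaces a covering assumption.

**Logs stand in for fresh trials.** The agent cannot repeat an experiment, because the adversary controls where it starts. We show that a small random sample from a long log does equally well for computing certificates.

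**Algorithm 1** (parameters are set in Appendix B.4). Let $p$ be uniform on $\mathcal W$, and run $M$ phases as follows.

1. Choose a committee of $R$ plans that is representative of $p$. Each member starts active, with one empty log per subroutine.
2. For each of $T_0$ episodes:
   - At the start state $s$, follow an active member with the largest promise $v=V_1(s)$. If none is active, act arbitrarily, set $v=0$ and log nothing.
   - Append each step's time, state, argument and output to that member's log for the subroutine called.
   - After the episode, retire the member if one of its logs has at least $m$ entries and average score at most $-2\gamma$.
3. If at least $\eta R$ members were retired, compute a certificate from their logs. Set $p$ to zero on the plans it refutes, unless that would remove all the mass.
4. Otherwise multiply each $p(w)$ by $1+2\beta\rho(w)$. Here $\rho(w)$ is the fraction of this phase's episodes in which $w$ would have promised more than $v$.
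5. Normalize $p$.

Step 2 is optimism in the style of WorldCoder: pursue the best promise until experience contradicts it. Confining it to a representative committee makes each batch of failures count against a sizeable share of all plans.

## 3 Results for Three Model Classes

We bound the dimensionality of three classes, with proofs in Appendix C. Theorem 2.5 applies to any library assembled from them.

**Deterministic programs.** Let $K^{\det}$ be the quantity in [1]. It is the largest size of a set of pairs $(x,y)$ such that, for each pair, some model agrees with all the pairs except that one.

**Proposition 3.1.** *If every model in $\mathcal F$ is deterministic, then $K^{\det}-1\le K_\gamma(\mathcal F)\le3K^{\det}/\gamma$.*

**Linear kernels.** Let $P(y\mid x)=\langle\varphi(x),\nu(y)\rangle$, where $\varphi:X\to\mathbb R^d$ is known and $\nu$ is arbitrary, as in linear MDPs [26].

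**Proposition 3.2.** *This class has $K_\gamma\le\max\{2d,\,5\sqrt d/\gamma\}$.*

Taking $d=|X|$ shows that $K_\gamma$ is finite for every class.

**Bitwise dynamics with arbitrary noise.** Let $X=Y=\mathbb F_2^d$ and $y=Bx+\xi$. Both the matrix $B$ and the law $\nu$ of the noise $\xi$ are unknown and unrestricted.

**Proposition 3.3.** *This class has $K_\gamma=\tilde O(d^3/\gamma^4)$.*

This class contains every distribution on $2^d$ points, so its log covering number in total variation is exponential in $d$.

Its convex hull is exponentially hard to explore. Take zero noise and compare two averages, one over all $B$ and one over those with $Bx_0=0$, for a fixed $x_0\neq0$. They differ only at $x_0$. Point experiments with score $\mathbf 1[y=0]-2^{-d}$ therefore give the hull $K_{1/2}\ge2^d-1$.

## 4 Related Work

**Programs as world models.** WorldCoder [1] has been followed by systems that compose programmatic experts [2] or repair a simulator during play [3]. Our results describe the number of interactions that any such system can hope for.

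**Star number and eluder dimension.** For binary deterministic models, logical dimensionality is essentially the star number of Hanneke and Yang [11]. Li et al. [13] compare it with the eluder dimension. Scale-sensitive star numbers bound the cost of exploration in [7, 12], together with a term for the size of the class. Optimistic natural policy gradient [14] needs only on-policy accuracy, but assumes pointwise optimistic value estimates and a fixed start state. We need neither a size term nor pointwise estimates.

**General theories of decision making.** The closest results are those on the decision-estimation coefficient [7, 8, 10]. Their upper and lower bounds differ by an estimation term such as $\log|\mathcal F|$, a gap that Chen et al. [9] close up to polynomial factors for convex classes. Those bounds concern a single decision problem. We take the worst case over scaffolds, as VC theory takes the worst case over input distributions, and obtain a characterization for all classes. This quantifier also explains why the impossibility theorem of Brukhim et al. [15] does not apply. A similar worst case has been studied for policy classes [16, 17].

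**Techniques.** Several ideas in the proof come from earlier work.

- Testing between convex hulls of product laws is due to Le Cam [18].
- Turning leave-one-out inference into the elimination of a constant fraction follows the inference dimension of Kane et al. [19].
- Rejecting optimistic hypotheses by average Bellman error comes from OLIVE [20].
- Step 4 adapts the reweighting used in apple tasting [21, 22] and feel-good Thompson sampling [23].
- Subsampling to neutralize an adaptive adversary appears in [24].
- Proposition 3.3 uses the pairwise tests of Yatracos [27].

Corollary 2.6 is an analogue for exploration of Schapire's boosting theorem [25].

## 5 Limitations and Open Directions

The theorem counts interactions only. The agent uses exhaustive search, and the polynomial is large: our parameters give degree $17$ in $K$, up to logarithms, against a linear lower bound. The true exponent is open.

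The converse concerns the worst scaffold. A particular world can be easy even when its class has large dimensionality, for example because the needles are out of reach. We do not characterize individual worlds.

We assume that the library contains the truth and that arguments and outputs are observed. Hidden state is a natural next target.

Some dependence on $b$ is unavoidable. Suppose the agent must guess the output of a random threshold at its start state. An adversary doing binary search then forces regret $1/2$ in each of $\Omega(b)$ episodes. We do not know whether $\log|A|$ can replace $b$ when the start state is fixed.

## Appendix A: The lower bound and the corollaries

**Proof of Theorem 2.4.** Take an independent list $e_i=(\mu_i,g_i)$, $i\le k$. Arm $i$ runs a trial of $e_i$ and wins with probability $(1+g_i(x,y))/2$. Generate in advance a table of $k$ trials for each arm.

Under $\Pi_0$, some arm $i$ is pulled during the first $T$ episodes with probability at most $T/k\le1/4$. Whether this happens depends only on the other arms' tables and on independent coins. By Definition 2.2(b), it happens under $\Pi_i$ with probability at most $1/2$.

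Under every model in the support of $\Pi_i$, each other arm is worse than arm $i$ by at least $\gamma/2$. The regret averaged over $\Pi_i$ is therefore at least $\gamma T/4$. ∎

**Proof of Corollary 2.6.** Theorem 2.5 gives $1\Rightarrow2$.

For $2\Rightarrow3$, take $\varepsilon=\gamma/5$. A $k$-armed bandit has $b=O(d+\log k)$, and $\mathrm{poly}(d+\log k,1/\gamma)\le k/4$ for some $k\le\mathrm{poly}(d,1/\gamma)$.

For $3\Rightarrow1$, Theorem 2.4 gives $K_\gamma<k$. ∎

**Proof of Corollary 2.7.** Make the goals absorbing, let $r$ be their indicator, and take $H=2D$ and $\varepsilon=1/4$. Markov's inequality gives $V_1^*\ge1/2$ at every state. Start each episode where the last one ended.

With $T$ from Theorem 2.5, the expected total reward is at least $T/4$. Hence a goal is reached within $T$ episodes with probability at least $1/4$. Repeating from the current state takes at most $4TH$ expected actions. ∎

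## Appendix B: Analysis of sample efficiency

We prove Theorem 2.5. Put $t=K+1$ and $n=2t$. We use two standard facts.

- **Minimax theorem** [28]. Let $U,V\subseteq\mathbb R^N$ be nonempty and convex, with $U$ compact. Then $\max_{u\in U}\inf_{v\in V}\langle u,v\rangle=\inf_{v\in V}\max_{u\in U}\langle u,v\rangle$.
- **Hoeffding–Azuma inequality.** Take $\ell$ martingale differences, each confined, given the past, to an interval of length $2$. Their average is at least $\delta$ with probability at most $e^{-\ell\delta^2/2}$.

Sections B.1 and B.2 concern one class $\mathcal F$ of the library.

### B.1 Evidence against experiments that were never run

A *record* is a list $\zeta=((e_1,z_1),\dots,(e_{n-1},z_{n-1}))$ of experiments $e_j$ and data $z_j\in(X\times Y)^t$. A *fresh $\lambda$-record under $P$* draws the $e_j$ independently from $\lambda$, and lets each $z_j$ consist of $t$ independent trials of $e_j$.

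**Lemma B.1.** *There is a function $\psi(e;\zeta)\in[-1,1]$ with the following property. Let $P\in\mathcal F$, let $\lambda$ be a finitely supported distribution on experiments that fail under $P$, and let $\zeta$ be a fresh $\lambda$-record under $P$. Then*

1. *$\mathbb E\,\psi(e;\zeta)\le0$ for every $e$ that succeeds under $P$;*
2. *$\mathbb E\,\psi(e;\zeta)\ge1/8$ when $e\sim\lambda$ is independent of $\zeta$.*

*Proof.* First fix any list $e_1,\dots,e_n$. Let $\mathcal H_0\subseteq\mathcal F$ be the models under which all of them fail. Let $\mathcal H_i$ be the models under which $e_i$ succeeds and the others fail. Let $z_{-i}$ denote $t$ trials of each $e_j$, $j\ne i$.

We claim that there are functions $f_i(z_{-i})\in[-1,1]$ with
$$\mathbb E_Pf_i\le0\quad(P\in\mathcal H_i),\qquad\qquad\frac1n\sum_{i=1}^n\mathbb E_Pf_i\ge\frac18\quad(P\in\mathcal H_0). \tag{2}$$
If $\mathcal H_0$ is empty, take $f_i=0$. Otherwise, the tuples satisfying the first condition form a nonempty compact convex set. By the minimax theorem, it suffices to satisfy the second condition on average over each fixed finitely supported prior $\Pi_0$ on $\mathcal H_0$.

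Given $\Pi_0$, call $i$ *hidden* if some finitely supported prior on $\mathcal H_i$ gives $z_{-i}$ a law within total variation $1/4$ of its law under $\Pi_0$. Any $t$ hidden indices would form an independent list of length $K+1$. So at least $n/2$ indices are not hidden. Choose $f_i$ as follows.

- If $i$ is hidden, take $f_i=0$.
- If $\mathcal H_i$ is empty, take $f_i=1$.
- Otherwise the minimax theorem gives $f(z_{-i})\in[0,1]$ with $\mathbb E_{\Pi_0}f-\sup_{P\in\mathcal H_i}\mathbb E_Pf\ge1/4$. Take $f_i=f-\sup_{P\in\mathcal H_i}\mathbb E_Pf$.

Each index that is not hidden contributes at least $1/4$, which proves (2).

Fix such functions for every list. Given $e$ and $\zeta$, insert $e$ at position $i$ among the experiments of $\zeta$, and evaluate the resulting list's function $f_i$ on the data of $\zeta$. Let $\psi(e;\zeta)$ be the average over $i=1,\dots,n$.

If $e$ succeeds, every term has nonpositive expectation by (2). If $e\sim\lambda$, then for each $i$ the resulting list consists of $n$ independent draws from $\lambda$. The second part of (2) then gives expectation at least $1/8$. ∎

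### B.2 Short certificates

A *pool* $E$ is a finite indexed family of experiments. If $|E|\le N$, there are at most $Z(N)=(N4^{bt})^n$ records with experiments from $E$. For a distribution $\Lambda$ on these records, write $\psi_\Lambda(e)=\mathbb E_{\zeta\sim\Lambda}\psi(e;\zeta)$. Put
$$\Gamma(N)=Z(N)^{\lceil2^{13}\ln4N\rceil},\qquad\text{so that}\qquad\ln\Gamma(N)=O\big(t(\ln N+tb)\ln4N\big).$$

**Lemma B.2.** *A pool of size at most $N$ has a family of at most $\Gamma(N)$ subsets, called certificates, and a map $\Lambda\mapsto C(\Lambda)$ into that family, with the following property. Suppose that $P\in\mathcal F$ and $\lambda\in\Delta(E)$ satisfy*
$$\psi_\Lambda(e)\le\tfrac1{32}\ \text{ for all }e\in E\text{ that succeed under }P,\qquad\mathbb E_{e\sim\lambda}\psi_\Lambda(e)\ge\tfrac3{32}. \tag{3}$$
*Then $C(\Lambda)$ contains no experiment that succeeds under $P$, and $\lambda(C(\Lambda))\ge1/32$. Neither the family nor the map depends on $P$.*

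*Proof.* Let $\ell=\lceil2^{13}\ln4N\rceil$. Each tuple of records $\zeta_1,\dots,\zeta_\ell$ defines the certificate
$$\Big\{e\in E:\ \tfrac1\ell\textstyle\sum_j\psi(e;\zeta_j)\ge\tfrac3{64}\Big\}.$$
Draw the records independently from $\Lambda$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ this average differs from $\psi_\Lambda(e)$ by less than $1/64$ for all $e\in E$. Let $C(\Lambda)$ come from the first such tuple in a fixed order. Then
$$\{\psi_\Lambda\ge\tfrac1{16}\}\subseteq C(\Lambda)\subseteq\{\psi_\Lambda>\tfrac1{32}\}.$$
The right inclusion excludes the successful experiments. The left one, with $\psi_\Lambda\le1$, gives $3/32\le1/16+\lambda(C(\Lambda))$. ∎

### B.3 A small set of plans

Let $G=\{0,\gamma,2\gamma,\dots\}\cap[0,1]$. For $V:S\to[0,1]$ and $v\in G$, let $e[s,a,V,v]$ be the experiment on subroutine $c(s,a)$ with argument law $\kappa(s,a)$ and score
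$$\tfrac12\big(\mathbb E_{s'\sim\tau(s,a,x,y)}V(s')-v\big)+\gamma.$$
Let $Q_V(s,a)$ be the true expectation of $V(s')$ after action $a$ in state $s$. This experiment succeeds exactly when $Q_V(s,a)\ge v$. It fails exactly when $Q_V(s,a)\le v-2\gamma$.

For a plan $w$ and a step $u=(h,s)$, put $e(w,u)=e[s,\pi_h(s),V_{h+1},V_h(s)]$. Its score is (1).

**Lemma B.3.** *There is a set $\mathcal W$ of plans whose promises $V_1,\dots,V_H$ take values in $G$, depending only on the library, the scaffold and $\gamma$, with $\ln|\mathcal W|\le\mathrm{poly}(K,L,H,b,\ln(1/\gamma))$. For all true subroutines, some $w^*\in\mathcal W$ satisfies:*

1. *every experiment $e(w^*,u)$ succeeds;*
2. *$V_1^{w^*}(s)\ge V_1^*(s)-3H\gamma$ for every $s$.*

*Proof.* Put $N_0=4^b|G|$ and $J_0=\lceil32\ln N_0\rceil$. Build plans backwards from $V_{H+1}=r$, as follows.

Given $V=V_{h+1}$, form for each $c$ the pool of experiments $e[s,a,V,v]$, indexed by the triples $(s,a,v)$ with $c(s,a)=c$ and $v\in G$. Choose at most $J_0$ certificates in each pool, and call a triple *covered* if it lies in one of them. For each $s$, take an uncovered triple $(s,a,v)$ with the largest $v$, breaking ties in a fixed way. If there is none, use a default action and $v=0$. Set
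$$\pi_h(s)=a,\qquad V_h(s)=\max\{0,v-2\gamma\}.$$
Let $\mathcal W$ contain all plans obtainable in this way. Then $\ln|\mathcal W|\le HLJ_0\ln(1+\Gamma(N_0))$.

To obtain $w^*$, choose the certificates in each pool one at a time. Let $\lambda$ be uniform on the failing experiments not yet covered, and let $\Lambda$ be the law of a fresh $\lambda$-record. Lemma B.1 gives (3). So $C(\Lambda)$ covers at least $1/32$ of these experiments and no successful one. Since $N_0(31/32)^{J_0}<1$, at most $J_0$ certificates cover every failing experiment.

The triple chosen at $s$ is uncovered, so it does not fail. Hence $Q_V(s,\pi_h(s))\ge V_h(s)$, which is claim 1.

Now round $\max_aQ_V(s,a)$ down to $G$. With a maximizing action this gives a successful triple, which is uncovered. Hence $V_h(s)\ge\max_aQ_V(s,a)-3\gamma$, and claim 2 follows by backward induction. ∎

### B.4 Parameters of the agent

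Each item below depends only on the items before it.

**Constants.** Put
$$\eta=\frac\varepsilon{16},\qquad\beta=\frac\eta{64L},\qquad M=\Big\lceil\frac{\ln(2|\mathcal W|)}{\beta\eta}\Big\rceil,$$
$$\alpha=\min\Big\{\gamma,\frac1{96nt}\Big\},\qquad q=\big\lceil96nt^2+2\gamma^{-2}\ln(192n)\big\rceil.$$

**Pools.** The uniform mixture of experiments $(\mu_l,g_l)$, $l\le q$, is the experiment with
$$\mu=\frac1q\sum_l\mu_l,\qquad g(x,y)=\frac{\sum_l\mu_l(x)g_l(x,y)}{\sum_l\mu_l(x)},$$
where $g=0$ if the denominator vanishes. Its trials are trials of a uniformly chosen component. Its expected score is the average of theirs.

The pool $E_c$ is indexed by the tuples $(w,u_1,\dots,u_q)$ such that $w\in\mathcal W$ calls subroutine $c$ at each step $u_l$. Such a tuple stands for the uniform mixture of the $e(w,u_l)$. Thus $|E_c|\le N_1:=|\mathcal W|(H2^b)^q$.

A certificate $C\subseteq E_c$ *refutes* $w$ if it contains a tuple beginning with $w$.

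**Committees.** Let $\mathcal B$ consist of the following subsets of $\mathcal W$:

- the sets $\{w:V_1^w(s)>v\}$, for $s\in S$ and $v\in G$;
- for each certificate of each $E_c$, the set of plans it refutes.

Put $R=\lceil2\beta^{-2}\ln(4|\mathcal B|)\rceil$. A list of $R$ plans is *representative* of $p$ if, for every set in $\mathcal B$, the fraction of the list in that set is within $\beta$ of its $p$-mass. Such a list exists, by Hoeffding's inequality applied to $R$ independent draws from $p$. Repeated plans count as separate members.

**Test functions.** Let $\mathcal T_c$ be the following family of $[-1,1]$-valued functions of a log entry $(u,x,y)$.

- For each $w\in\mathcal W$, include the score of $e(w,u)$ at $(x,y)$.
- Fix $e\in E_c$, a record over $E_c$, one pair $(e_j,z_j)$ in it, one of the $q$ steps of $e_j$, and a subset of the $t$ entries of $z_j$. Overwrite that step with $u$ and those entries with $(x,y)$, obtaining $\zeta(u,x,y)$. Include $\psi(e;\zeta(u,x,y))$.

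These functions are set to $0$ when the plan in question does not call $c$ at $u$. There are at most $N_2:=|\mathcal W|+N_1Z(N_1)nq2^t$ of them. Finally, put
$$m=\Big\lceil\frac2{\alpha^2}\ln\frac{8MRLN_2}{\alpha^2\eta}\Big\rceil,\qquad T_0=\Big\lceil\frac{2RL(m+H)}\eta\Big\rceil.$$

The logarithms of $|\mathcal W|$, $N_1$, $|\mathcal B|$ and $N_2$ are polynomial in $K,L,H,b,1/\varepsilon$, and hence so is $MT_0$. Keeping only powers of $t$, we have $M\lesssim t^2$, $q\lesssim t^3$, $R\lesssim t^7$ and $m\lesssim t^8$.

**The certificate in Step 3.** Charge each retired member to one subroutine whose log retired it. Choose a subroutine $c$ charged with a set $J$ of at least $\eta R/L$ members. Generate a pair $(e,z)$ as follows.

1. Draw a member $j$ uniformly from $J$, and let $w_j$ be its plan.
2. Draw $q$ entries $(u_l,x_l,y_l)$ from its log for $c$, uniformly with replacement. Set $e=(w_j,u_1,\dots,u_q)$.
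3. Draw $t$ positions from $\{1,\dots,q\}$, uniformly with replacement. Let $z$ list the pairs $(x_l,y_l)$ at those positions.

Let $\lambda$ be the law of $e$. Let $\hat\Lambda$ be the law of a record made of $n-1$ independent such pairs. Both are determined by the logs. The agent uses the certificate $C(\hat\Lambda)$.

### B.5 Logs stand in for fresh trials

For a log belonging to a member with plan $w$, let $\hat\sigma$ be the uniform distribution on its entries. Let $\bar\sigma$ draw $u$ in the same way, but then draw $(x,y)$ as a new trial of $e(w,u)$.

Call a run of Algorithm 1 *good* if the following holds for every phase, member and subroutine $c$, whenever the corresponding log has at least $m$ entries:
$$|\mathbb E_{\hat\sigma}f-\mathbb E_{\bar\sigma}f|\le\alpha\qquad\text{for all }f\in\mathcal T_c. \tag{4}$$

**Lemma B.4.** *A run is good with probability at least $1-\eta$. In a good run, every certificate computed in Step 3 refutes plans of $p$-mass at least $\beta$, and does not refute $w^*$.*

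*Proof.* Fix a phase, a member, $c$ and $f$. Condition on the history up to the moment when the step $u_i$ of the log's $i$th entry is determined. Then $(x_i,y_i)$ is a trial of $e(w,u_i)$, whatever the adversary has done. So the values $f(u_i,x_i,y_i)$, minus their conditional means, are martingale differences. Pad them with zeros after the log ends.

By the Hoeffding–Azuma inequality, the probability that (4) fails for this $f$ at some length $\ell\ge m$ is at most
$$\sum_{\ell\ge m}2e^{-\ell\alpha^2/2}\le8\alpha^{-2}e^{-m\alpha^2/2}.$$
A union bound over at most $MRLN_2$ choices gives the first claim.

Now fix a good run and an execution of Step 3, and let $P=P_c$. From here on the logs are fixed, and all randomness comes from resampling. We pass from $\hat\Lambda$ to the setting of Lemma B.1 in three moves. Each changes the expectation of $\psi(e;\zeta)$ by at most $1/96$, both for fixed $e\in E_c$ and for an independent $e\sim\lambda$.

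*Move 1: draw the entries from $\bar\sigma$ instead of $\hat\sigma$.* Condition on the sampled members and positions. The $(n-1)q$ sampled entries are then independent. An entry whose position was not selected matters only through its step $u$, which has the same law under both distributions.

Switch the remaining entries, of which there are at most $nt$, one at a time. With all other entries fixed, $\psi(e;\zeta)$ is a function in $\mathcal T_c$ of the entry being switched. By (4), the total change is at most $nt\alpha\le1/96$.

*Move 2: pass to a fresh $\lambda$-record.* A trial of a mixture picks a uniform position and runs a trial of that component. So the two constructions can be coupled to agree unless some pair selects a position twice. That has probability at most $nt^2/(2q)$. Since $|\psi|\le1$, the change is at most $nt^2/q\le1/96$.

*Move 3: condition $\lambda$ on failing.* The log of each member $j\in J$ has average score at most $-2\gamma$. By (4), the average of $P(e(w_j,u))$ over its logged steps is at most $-2\gamma+\alpha\le-\gamma$.

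By Hoeffding's inequality, a mixture of $q$ sampled steps therefore fails except with probability $e^{-q\gamma^2/2}$. At most $n$ draws from $\lambda$ are involved, so the change is at most $2ne^{-q\gamma^2/2}\le1/96$.

After the three moves Lemma B.1 applies, with bounds $0$ and $1/8$. The total change is at most $1/32$, so $\hat\Lambda$ and $\lambda$ satisfy (3).

Every tuple beginning with $w^*$ is a mixture of successful experiments, and so succeeds. By Lemma B.2, $w^*$ is not refuted.

Lemma B.2 also gives $\lambda(C(\hat\Lambda))\ge1/32$. Hence at least $|J|/32\ge2\beta R$ members are refuted. The set of refuted plans belongs to $\mathcal B$ and the committee is representative, so this set has $p$-mass at least $\beta$. ∎

### B.6 Proof of Theorem 2.5

Consider an episode with start state $s$, promise $v$ and terminal reward $r$. By Lemma B.3,
$$V_1^*(s)-r\ \le\ 3H\gamma+\mathbf 1\big[V_1^{w^*}(s)>v\big]+(v-r). \tag{5}$$
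We bound the last two terms in turn.

**The agent delivers what it promises.** Before a member's last episode in a phase, each of its logs either had fewer than $m$ entries or had average score above $-2\gamma$. That episode adds at most $H$ entries. So a log of final length $\ell$ has total score at least $-2\gamma\ell-m-H$. The total score in a phase is therefore at least $-2\gamma HT_0-RL(m+H)$.

In an episode that follows a plan, the scores (1) telescope in expectation:
$$\mathbb E[v-r]=2H\gamma-2\,\mathbb E[\text{total score of the episode}].$$
In any other episode $v-r\le0$. Hence in each phase
$$\mathbb E\sum(v-r)\le6H\gamma T_0+2RL(m+H)\le(6H\gamma+\eta)T_0. \tag{6}$$

**The agent rarely promises too little.** The indicator in (5) averages to $\rho(w^*)$ over a phase. We show that in a good run every phase increases $\ln p(w^*)$ by at least $\beta(\rho(w^*)-4\eta)$.

If Step 3 is executed, Lemma B.4 shows that mass at least $\beta$ is removed and $w^*$ survives. The increase is at least $\beta$, which suffices because $\rho\le1$.

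If Step 4 is executed, fewer than $\eta R$ members were retired. In each episode, every member promising more than $v$ had already been retired. Since the committee is representative,
$$p\{w:V_1^w(s)>v\}\le\eta+\beta\le2\eta.$$
Thus $\mathbb E_{w\sim p}\rho(w)\le2\eta$, and the increase is at least
$$\ln(1+2\beta\rho(w^*))-\ln(1+4\beta\eta)\ \ge\ \beta\rho(w^*)-4\beta\eta.$$

Now $\ln p(w^*)$ starts at $-\ln|\mathcal W|$ and never exceeds $0$. So in a good run
$$\sum_{\text{phases}}\rho(w^*)\le\frac{\ln|\mathcal W|}\beta+4\eta M\le5\eta M.$$
Runs that are not good add at most $\eta M$ to the expectation of this sum.

**Conclusion.** Combining this with (5) and (6), the regret of one run of $MT_0$ episodes is at most
$$(9H\gamma+7\eta)MT_0=(\varepsilon/2+7\eta)MT_0.$$
Restart the algorithm after each run. The bound holds for every run, conditionally on the past. If $T\ge MT_0/\eta$, the final incomplete run adds at most $\eta T$. The total regret is then at most $(\varepsilon/2+8\eta)T=\varepsilon T$. ∎

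## Appendix C: Dimensionality of the three classes

Let $e_i=(\mu_i,g_i)$, $i\le k$, be an independent list. For each $i$, Definition 2.2 lets us couple $P\sim\Pi_0$ and $P'\sim\Pi_i$, together with their trials of the other experiments, so that

- the two datasets coincide with probability at least $3/4$;
- $P'(e_i)-P(e_i)\ge\gamma$ always.

**Proof of Proposition 3.1.** For the lower bound, take pairs $(x_j,y_j)$, $j=0,\dots,K^{\det}-1$, and models $P^j$ that agree with every pair except the $j$th. For $j\ge1$, let $e_j$ have argument $x_j$ and score $\mathbf 1[y\ne y_j]$. The point masses on the $P^j$ satisfy Definition 2.2.

For the upper bound, draw $P\sim\Pi_0$ and one trial of each experiment. Call $i$ *undetermined* if some model agrees with all these trials except the $i$th. The undetermined trials are distinct and form a set of the kind defining $K^{\det}$. So there are at most $K^{\det}$ of them.

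In the coupling for $i$, the models $P$ and $P'$ differ on a set of $\mu_i$-measure at least $\gamma/2$. Use the first trial of each other experiment, and draw the $i$th argument independently. If the datasets coincide and this argument falls in that set, then $i$ is undetermined. This has probability at least $3\gamma/8$, so $3\gamma k/8\le K^{\det}$. ∎

**Proof of Proposition 3.2.** Suppose $k\ge2d$, and let $\Sigma_j=\mathbb E_{\mu_j}\varphi\varphi^\top$. Restrict to the span of the features that occur and change basis, so that $\sum_j\Sigma_j=I$. Some $i$ has $\operatorname{tr}\Sigma_i\le d/k\le1/2$. Then $\Sigma:=\sum_{j\ne i}\Sigma_j\succeq I/2$.

Summing over the trials $(x',y')$ of the other experiments, define
$$\hat\theta=\frac1k\sum_{(x',y')}\mathbb E_{x\sim\mu_i}\big[\varphi(x)^\top\Sigma^{-1}\varphi(x')\,g_i(x,y')\big].$$
Under any $P$ in the class, its mean is $\mathbb E_{x\sim\mu_i}\sum_y\varphi(x)^\top\Sigma^{-1}\Sigma\,\nu(y)g_i(x,y)=P(e_i)$. By Jensen's inequality, its variance is at most
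$$\frac1k\sum_{j\ne i}\mathbb E_{x\sim\mu_i,\,x'\sim\mu_j}\big(\varphi(x)^\top\Sigma^{-1}\varphi(x')\big)^2=\frac{\operatorname{tr}(\Sigma^{-1}\Sigma_i)}k\le\frac{2d}{k^2}.$$
When the datasets coincide, $\hat\theta$ errs by at least $\gamma/2$ for $P$ or for $P'$. Chebyshev's inequality gives $3/4\le16d/(k\gamma)^2$, so $k\le5\sqrt d/\gamma$. ∎

**Proof of Proposition 3.3.** Assume $k\ge2$. For a signed measure on $\mathbb F_2^d$, let $\|\cdot\|$ be its largest integral against the at most $2k4^d$ functions $y\mapsto\pm g_j(x,y+u)$, where $j\le k$ and $x,u\in\mathbb F_2^d$. This seminorm is invariant under the translations $T_u$.

For models $P=(B,\nu)$ and $P'=(B',\nu')$, put
$$\delta(x)=\|P(x)-P'(x)\|=\|\nu-T_{(B+B')x}\nu'\|\le2.$$
In the coupling for $i$ we always have $\mathbb E_{\mu_i}\delta\ge\gamma$.

*The models must also differ on the other experiments.* Apply the triangle inequality along
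$$\nu,\qquad T_{u_1}\nu',\qquad T_{u_1+u_2}\nu,\qquad T_{u_1+u_2+u_3}\nu',$$
with $u_l=(B+B')x_l$. This gives $\delta(x_1+x_2+x_3)\le\delta(x_1)+\delta(x_2)+\delta(x_3)$. Hence $\delta(x)\le\sum_l\delta(x_l)$ whenever $x$ lies in the affine span of the $x_l$.

Let $\bar\mu=\frac1k\sum_j\mu_j$ and $\ell=\lceil4(d+1)/\gamma\rceil$. Among any $\ell+1$ points, at most $d+1$ lie outside the affine span of the others. By symmetry and averaging, there is an $i$ such that $x\sim\mu_i$ lies outside the affine span of $\ell$ independent draws from $\bar\mu$ with probability at most $\gamma/4$.

Fix this $i$ and put $\theta=\gamma/(24\ell)$. Every coupled pair satisfies $\gamma\le\ell\,\mathbb E_{\bar\mu}\delta+\gamma/2$, that is,
$$\mathbb E_{\bar\mu}\delta\ge12\theta. \tag{7}$$

*Such a difference shows in the data.* By Hoeffding's inequality, every $\nu$ is within $\theta$, in the seminorm, of an empirical measure on $O((d+\ln k)/\theta^2)$ points. So there is a set $\mathcal N$ of models, with $\ln|\mathcal N|=O(d(d+\ln k)/\theta^2)$, such that every model is within $\theta$ of some member at every $x$.

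For each pair $\hat P,\hat P'\in\mathcal N$, choose a score $f(x,y)\in[-1,1]$ that attains $\|\hat P(x)-\hat P'(x)\|$ at every $x$. If this pair approximates $P,P'$, then
$$\delta(x)\le\mathbb E_{P(x)}f(x,\cdot)-\mathbb E_{P'(x)}f(x,\cdot)+4\theta.$$

Suppose $k(k-1)\ge2\theta^{-2}\ln(16|\mathcal N|^2)$. Under any model, with probability at least $7/8$, the averages of all these scores over the $k(k-1)$ trials are within $\theta$ of their means. With positive probability this holds for both $P$ and $P'$ and the datasets coincide. On that event the average of $\mathbb E_{\mu_j}\delta$ over $j\ne i$ is at most $6\theta$. With (7) this gives $12\theta\le6\theta+2/k$.

Therefore either $k\le1/(3\theta)$ or $k^2=O(d(d+\ln k)/\theta^4)$. Since $\theta=\Theta(\gamma^2/d)$, both give $k=\tilde O(d^3/\gamma^4)$. ∎
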